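# On the Robust Undecidability of Approximate Opacity for Stochastic Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise, stability and robustness margins are the usual means of making a continuous system verifiable. This paper shows that, for approximate opacity over an infinite horizon, they do not suffice even together. From a Turing machine we compute a polynomial system $x^+=f(x)+w$ on a cube of fixed dimension, with $w$ uniform on a full-dimensional cube, and a $C^2$-neighborhood of this system. Every system in the neighborhood is incrementally stable in expectation. If the machine does not halt, all of them are initial-state, current-state and infinite-step opaque with probability one. If it halts, all of them reveal the current secret almost surely, and reveal the initial secret with positive probability from one initial state. Hence every sound verification algorithm fails on a whole open set of opaque systems, although the corresponding problem for reachability is decided by a grid. Allowing a finite input set, we also obtain an open set of systems for which no finite abstraction with rational transition probabilities approximates the probability of current-state opacity under all periodic inputs.

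## I. Introduction

A cyber-physical system releases a stream of measurements, from which an eavesdropper who knows the model may infer confidential facts. Opacity expresses that no such inference is certain: every secret behavior has a non-secret explanation. The notion has been studied mostly for discrete-event systems; see [3] for an overview. For continuous state spaces, Yin, Zamani and Liu [2] introduced *approximate* opacity, where the intruder cannot separate outputs that differ by at most $\varepsilon$.

Liu, Yin, Dimarogonas and Zamani [1] carried this notion over to stochastic control systems. They consider the probability that a random trajectory keeps the secret for $n$ steps, and propose to bound it through finite abstractions of incrementally input-to-state stable ($\delta$-ISS) systems. Their bound degenerates as $n$ grows. They leave the infinite horizon open, attribute the difficulty to conservative error estimates, and suggest exploiting further structure as in [5]. The question matters because a secret must usually be kept for as long as the system runs.

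There is good reason to expect a positive answer. Continuous systems can simulate Turing machines, but on a compact state space the classical simulations need unbounded precision [12]. Reachability becomes decidable when the answer is robust to disturbances [6], [7], and invariant measures become computable under noise [8]. One would therefore expect opacity to be verifiable for a noisy, stable system whenever the answer is insensitive to small modeling errors.

**Our contribution.** We show that this expectation is false. The systems below have a compact state space and uniform noise in every coordinate, and they are $\delta$-ISS in the sense of [1], that is, in expectation.

- From a Turing machine we compute a $C^2$-ball of such systems, without inputs. On the whole ball, the probability of keeping the current secret forever is $0$ if the machine halts and $1$ otherwise. Initial-state opacity with probability one is also equivalent to non-halting (Theorem 3.1).
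- Every sound verification algorithm, whether it uses abstractions, certificates or any other technique, fails to certify any member of some ball of opaque systems (Corollary 3.3).
- There is a single ball of systems with a finite input set, for *each* of which opacity under a given periodic input is undecidable (Theorem 3.2). None of them has an accurate finite abstraction with rational transition probabilities (Corollary 3.4).

The computation is performed by the intruder's state estimate. This estimate contains trajectories that replay the true one with a delay of one, two or three steps. A time-invariant modeling error affects a trajectory and its replay in almost the same way, so arbitrarily small differences between them survive the error. We store three stacks in these differences. The noise does not erase them because, near a vertex of the noise cube, all remaining freedom pushes in nearly one direction.

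**Related works.** Opacity is undecidable for timed automata [9] and for some finite probabilistic models, where the intruder thresholds a posterior probability [10] or the scheduler has partial observation [11]. These results concern exactly specified models. For continuous stochastic systems, the recent certificate method of Cui et al. [4] gives sufficient conditions over a finite horizon. Corollary 3.3 limits every extension of [1] or [4] to the infinite horizon.

The closest results on robust undecidability are the following.

- Henzinger and Raskin [15] show that undecidability for timed and hybrid automata survives a semantics that ignores sufficiently small changes of a trajectory. There is no noise of fixed size in their model.
- Graça and Zhong [14] obtain non-computability that persists under $C^1$ perturbations, using an unbounded state space.
- Cotler and Rezchikov [13] construct a universal diffeomorphism of the disk, with an error tolerance that depends on the encoded configuration. Their conjecture on generic diffeomorphisms concerns computation by the state itself and is not addressed here.

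Theorem 3.1 combines compactness, nondegenerate noise of fixed size, and a perturbation radius independent of the length of the computation.

Several ingredients of the proof are classical. Nondeterminism is used to detect errors in a proposed computation, as in [16]. Drift is corrected by quantized feedback, as in [17]. The estimates use domination and the Lyapunov–Perron method [18], together with the summability of $C^2$ distortion familiar from [19].

**Organization.** Section II fixes the model and Section III states the results. Section IV reduces halting to a problem about three stacks. Section V builds the system, and Section VI analyzes its perturbations. Section VII discusses the scope of the results. Longer proofs are collected in the Appendix.

## II. Preliminaries

**Notation.** We write $\|\cdot\|$ for the infinity norm and its operator norm, $|\cdot|_1$ for the $1$-norm, $\mathbf 1$ for the all-ones vector, and $[a;b]$ for an integer interval. For a word $v$, $v^R$ is its reversal, and $v^{[n]}$ repeats each of its letters $n$ times. A *factor* of a sequence is a block of consecutive entries.

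### A. Stochastic Control Systems

We consider general Markov decision processes (gMDPs) $\Sigma$ of the form

$$x_{k+1}=F(x_k,\nu_k,w_k),\qquad y_k=h(x_k).$$

The state set $X\subset\mathbb R^d$ is a compact cube, and every state may be initial, as in [1, Sec. VI]. The secret set $X_S$ is the intersection of $X$ with an open half-space. The input set $U\subset\mathbb R^d$ is finite. The $w_k$ are independent and uniform on $W=[-1,1]^d$. The map $F$ is $C^2$ in $(x,w)$, and $h$ is continuous.

We call $\Sigma$ *$\delta$-ISS* if there are a constant $c$ and a metric $V$ with $\|x-x'\|\le V(x,x')\le c\|x-x'\|$ and

$$\mathbb E\,V\big(F(x,u,w),F(x',u',w)\big)\le \tfrac12V(x,x')+c\|u-u'\|.$$

This implies the stability conditions of [1, Sec. VI].

**Definition 2.1 (Ball of systems).** Fix $X$, $X_S$ and $U$. The *ball* with center $(f,h_0)$ and radius $\eta$ consists of all systems with

$$F(x,u,w)=f(x)+u+w+\phi(x,u,w),\qquad \max_X\|h-h_0\|<\eta,$$

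where $\phi$ and its first and second partial derivatives in $(x,w)$ have norm less than $\eta$. To *compute* a ball is to output these data with rational parameters and with $f,h_0$ rational polynomials.

No structure is imposed on $\phi$. It may couple all coordinates and make the noise state-dependent. For the balls we construct, every such $F$ takes values in $X$.

### B. Approximate Opacity

A *trajectory* is a state sequence generated by some inputs in $U$ and some noise values in $W$. An *$\varepsilon$-alibi* of a trajectory $(x_k)$ is a trajectory $(x'_k)$ of the same length with $\|h(x_k)-h(x'_k)\|\le\varepsilon$ for all $k$. A finite trajectory *reveals the current secret* if all its alibis end in $X_S$. It *reveals the initial secret* if all its alibis start in $X_S$. By compactness, each of these conditions is open in the initial state and the noise values.

**Definition 2.2 (Infinite-horizon opacity).** For an input sequence $\nu$, let $p_\Sigma(\varepsilon,\nu)$ be the infimum over initial states of the probability that no prefix of the trajectory reveals the current secret. The system is *$(\varepsilon,\lambda)$-approximate current-state opaque* if $p_\Sigma(\varepsilon,\nu)\ge\lambda$ for all $\nu$. Initial-state opacity is defined in the same way.

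This is the definition of [1, Sec. III], imposed for every horizon. We call $\Sigma$ *perfectly $\varepsilon$-opaque* if every infinite trajectory has an $\varepsilon$-alibi that never enters $X_S$. This implies both properties above with $\lambda=1$. It also implies infinite-step opacity, since no later observation can establish an earlier visit to $X_S$.

## III. Robust Undecidability of Approximate Opacity

**Theorem 3.1.** There are a dimension $d$ and an algorithm that computes, from a Turing machine $M$, a ball $\mathcal B_M$ of $d$-dimensional systems with $U=\{0\}$. Every $\Sigma\in\mathcal B_M$ is $\delta$-ISS, and for every $\varepsilon\in[1.1,1.9]$:

1. If $M$ does not halt, then $\Sigma$ is perfectly $\varepsilon$-opaque.
2. If $M$ halts, then $\Sigma$ reveals the current secret almost surely from every initial state. From $x_0=0$ it also reveals the initial secret with positive probability.

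The machine can instead be supplied through the input.

**Theorem 3.2.** There are a ball $\mathcal B$ of $\delta$-ISS systems and a computable map from Turing machines $M$ to periodic input sequences $\nu_M$ such that, for all $\Sigma\in\mathcal B$ and $\varepsilon\in[1.1,1.9]$,

$$p_\Sigma(\varepsilon,\nu_M)=\begin{cases}0&\text{if $M$ halts,}\\ 1&\text{otherwise.}\end{cases}$$

Fix $\varepsilon\in[1.1,1.9]$. A *verifier* is an algorithm that receives a rational polynomial system and may accept, reject or run forever. It is *sound* if each accepted system is $(\varepsilon,\lambda)$-approximate current-state opaque for some $\lambda>0$, or is $(\varepsilon,1)$-approximate initial-state opaque.

**Corollary 3.3.** For every sound verifier there is a ball of $\delta$-ISS, perfectly $\varepsilon$-opaque systems in which it accepts no system.

*Proof.* Membership of a rational polynomial system in $\mathcal B_M$ is decidable by the Tarski–Seidenberg theorem. Hence the machines $M$ for which some member of $\mathcal B_M$ is accepted form a recursively enumerable set. By soundness, none of these machines halts. The set of all non-halting machines is not recursively enumerable, so some non-halting $M$ is missing. Take its ball. ∎

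**Corollary 3.4.** Let $\Sigma\in\mathcal B$. There are no finite gMDP $\hat\Sigma$ with input set $U$ and rational transition probabilities, precision $\hat\varepsilon$, and constant $c<1/2$ such that, for all periodic $\nu$,

$$p_\Sigma(1.1,\nu)-c\le p_{\hat\Sigma}(\hat\varepsilon,\nu)\le p_\Sigma(1.9,\nu)+c .$$

*Proof.* The state of $\hat\Sigma$, the intruder's current-state estimate and the position in the period of $\nu$ form a finite rational Markov chain. Thus $p_{\hat\Sigma}(\hat\varepsilon,\nu_M)$ is computable from $M$. Comparing it with $1/2$ would decide halting. ∎

**Remark 3.5.** Reachability behaves differently, by an argument in the spirit of [6], [7]. Suppose that either all or none of the systems in a ball can reach a given open rational box from a given rational point. Take a grid containing that point, and join $x$ to $x'$ when $\|x'-f(x)-u\|\le1+\eta/2$ for some $u$. Every path of this graph is a trajectory of the system with $\phi=\eta w/2$. For a computable mesh size, every trajectory of the center that reaches the box rounds to a path that does so. A graph search therefore decides which alternative holds.

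## IV. Three-Stack Protocols

The stacks will be stored in three planes that are scaled at different rates. The rates must keep a strict order at all times, so that perturbations cannot mix the planes. The next definition builds in this restriction.

**Definition 4.1 (Protocol).** Let $\Gamma=[0;|\Gamma|-1]$ and $L,D\ge1$. A *protocol* is a finite directed multigraph of out-degree at most $D$, with an initial vertex and a final vertex that has no outgoing transition. Each transition carries an input label and integers

$$-L\le\Delta^1<\Delta^2<\Delta^3\le L. \tag{1}$$

For each $j\in[1;3]$, the transition either *ignores* stack $j$, *pushes* a word over $\Gamma$ of length $\Delta^j>0$, or *pops* a word of length $-\Delta^j>0$.

A *run* is any path from the initial to the final vertex. Let $\mathrm{in}_j$ and $\mathrm{out}_j$ be the concatenations of the words it pushes on and pops from stack $j$. Every run must satisfy the following conditions.

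- **P1.** For each $j$, the transitions that do not ignore stack $j$ are consecutive, and consist of one or more pushes followed by one or more pops.
- **P2.** The last five transitions ignore all stacks.
- **P3.** Neither of $\mathrm{in}_j^R$ and $\mathrm{out}_j$ is a proper prefix of the other.

The run is *valid* if $\mathrm{out}_j=\mathrm{in}_j^R$ for all $j$.

Number the steps of a run from $1$ to $T$. Define heights by $H^j_1=0$ and $H^j_{k+1}=H^j_k+\Delta^j_k$. A push at step $k$ *assigns* its letters to the levels $H^j_k+1,\dots,H^j_{k+1}$. A pop at step $k$ *declares* its letters for the levels $H^j_k,\dots,H^j_{k+1}+1$. By P3, a run is invalid exactly when some level is assigned one letter and declared another.

**Lemma 4.2.** For suitable fixed $\Gamma,L,D$:

1. From $M$ one can compute a protocol with a single input label that has a valid run if and only if $M$ halts.
2. There are one protocol and a computable map $M\mapsto\nu_M$ into periodic sequences with the following property. If $M$ halts, a prefix of $\nu_M$ labels a valid run. Otherwise no factor of $\nu_M$ does.

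Theorems 3.1 and 3.2 follow at once from this lemma and the next result.

**Theorem 4.3 (Realization).** From a protocol one can compute a ball of $\delta$-ISS systems whose inputs are the labels and whose dimension depends only on $\Gamma,L,D$. For every system in the ball, every $\varepsilon\in[1.1,1.9]$ and every input sequence $\nu$:

1. If no factor of $\nu$ labels a valid run, every infinite trajectory generated under $\nu$ has an $\varepsilon$-alibi that never enters $X_S$.
2. If $\nu$ is periodic and a prefix of it labels a valid run, the current secret is revealed almost surely from every initial state. From $x_0=0$ the initial secret is revealed with positive probability.

## V. Construction of the System

The random trajectory will propose a run of the protocol. An alibi will be able to stay alive until the end of the run only by exhibiting an error in it. Fix a protocol and put

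$$\Lambda=100,\qquad R=\Lambda^{L+1},\qquad \beta=\frac{10^{-3}}{|\Gamma|},\qquad \gamma=\frac{\beta\,\Lambda^{-L}}{3000}.$$

### A. Marks

A letter $a\in\Gamma$ is represented by five points of the plane, its *marks*:

$$P(a)=\{\pm(1,0),\ \pm(2,1),\ (3+a/|\Gamma|,\,0)\}.$$

Let $P(a)^\downarrow$ be the union of the vertical rays going down from these points. For $\tau\in\{1,2\}$ define

$$Q_\tau(a)=\Big\{y\in\mathbb R^2:\ \|y\|\le4+\tau,\ \ |y_1|\ge\tfrac1{2\tau},\ \ \operatorname{dist}\big(y,P(a)^\downarrow\big)\ge\tfrac\beta\tau\Big\}.$$

A point of $Q_\tau(a)$ serves as evidence against a declaration of $a$.

**Example 5.1.** Pushing $a_1,a_2,a_3$ in this order will leave alibis near the set $\Lambda^{-2}P(a_1)\cup\Lambda^{-1}P(a_2)\cup P(a_3)$. Popping one letter magnifies this set by $\Lambda$. If the declared letter is $a\ne a_3$, the fifth mark of $a_3$ then lies in $\Lambda Q_1(a)$.

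The four symmetric marks detect linear distortion before it can accumulate.

**Lemma 5.2.** Let $C\in\mathbb R^{2\times2}$ satisfy $\|C-I\|\le20\beta$. Suppose that for each $p\in P(a')$ there is $y_p\notin Q_1(a)$ with $\|y_p-Cp\|\le\beta$. Then $a'=a$ and $\|C-I\|\le8\beta$.

*Proof.* We have $\|y_p-p\|\le81\beta$, so $y_p$ meets the first two conditions defining $Q_1(a)$. It therefore lies within $\beta$ of a ray of $P(a)^\downarrow$. Distinct marks have abscissas at least $1000\beta$ apart, so this ray starts at $p$. Hence $a'=a$, $|(Cp-p)_1|\le2\beta$ and $(Cp-p)_2\le2\beta$.

Using both $p$ and $-p$ gives $\|Cp-p\|\le2\beta$ for $p=(1,0)$ and $p=(2,1)$. The columns of $C-I$ thus have norms at most $2\beta$ and $6\beta$. ∎

### B. Modes

Fix a finite rational $\gamma/8$-net $\mathcal K$ inside $\{K\in\mathbb R^{2\times2}:\|K-I\|\le\gamma\}$, and a finite rational $1/8$-net $\mathcal N$ inside $[-\Lambda^L,\Lambda^L]^6$. An *instruction* is a protocol transition together with *corrections* $K^1,K^2,K^3\in\mathcal K$ and $o\in\mathcal N$.

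We define a finite directed graph, whose vertices are called *modes*.

1. **Main modes.** Suppose that the transitions of $\iota_1,\dots,\iota_k$ form a path from the initial vertex. This sequence has the mode $(k\bmod7,\iota_{k-3},\dots,\iota_k)$, padded with blanks if necessary. The first entry is its *clock*. The mode is $\mathsf{start}$ if $k=0$ and is *main* otherwise. It is *final* if the path is a run. Appending an instruction defines an edge, called a *main edge*.
2. **Shadow modes.** For $m=\mathsf{start}$ and for each nonfinal main mode $m$ there is a mode $\bar m$. There is an edge $\bar m\to\bar m'$ whenever $m\to m'$.
3. **Waiting modes.** Suppose that the newest instruction of $m$ pushes on stack $j$ a word whose $i$-th letter from the end is $a$. For each $p_0\in\Lambda^{1-i}P(a)$ there is a path
$$\bar m\to\mathsf{wait}(m,j,p_0,1)\to\dots\to\mathsf{wait}(m,j,p_0,j).$$
4. **The modes $\mathsf{claim}$, $\mathsf{alarm}$ and $\mathsf{cover}$.** Each nonfinal main mode has an edge to $\mathsf{claim}$. Each shadow mode has an edge to $\mathsf{alarm}$. Each of $\mathsf{claim},\mathsf{alarm},\mathsf{cover}$ has an edge to $\mathsf{cover}$. The shadow modes, $\mathsf{alarm}$ and $\mathsf{cover}$ have edges to $\overline{\mathsf{start}}$.

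Each mode $n$ writes a mode $\mathrm{reg}(n)$ into a register. We put $\mathrm{reg}(n)=n$, with two exceptions. A final mode writes $\mathsf{start}$. The last waiting mode $\mathsf{wait}(m,j,p_0,j)$ writes $m$, so a trajectory passing through it joins the main modes $j$ steps late.

Out-degrees are at most $D|\mathcal K|^3|\mathcal N|+15L+2$. Choose $d\ge8$ so that $2^{d-7}$ is at least this number. Give the edges $e$ leaving each mode distinct sign vectors $\sigma_e\in\{\pm1\}^{d-7}$.

### C. Dynamics

Write $x=(z,q,\ell)\in\mathbb R^6\times\mathbb R\times\mathbb R^{d-7}$, and let $\mathbf q$ be the unit vector of the register coordinate $q$. Identify the input labels with the vectors $0,10\mathbf q,\dots,10(|U|-1)\mathbf q$. A main edge $e$ carries the label $u_e$ of its new transition, and all other edges carry $u_e=0$.

Number the modes, giving $\mathsf{start}$ the number $0$, and put $c_m=10|U|\cdot\mathrm{number}(m)\,\mathbf q$. The secret set is

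$$X_S=\{x\in X:\ q<10|U|-5\}.$$

Split vectors of $\mathbb R^d$ into blocks $\zeta=(\zeta^1,\zeta^2,\zeta^3,\zeta^4)$ of sizes $2,2,2,d-6$. For $p\in\mathbb R^2$, let $[p]_j$ have $p$ in block $j$ and zeros elsewhere. With $r=\gamma/(4(d+1))$, define a matrix $G$ by

$$(G\omega)^j=r\,(0,\mathbf 1^\top\omega)+r\gamma\,\omega^j\quad(j\le3),\qquad (G\omega)^4=\omega^4 .$$

It is block upper triangular for the splitting $\mathbb R^6\times\mathbb R^{d-6}$, with eigenvalues $r\gamma$, $r(3+\gamma)$ and $1$. So it is invertible, and $\|G\|\le1$. For $j\le3$,

$$\begin{aligned}\|(G\omega)^j-(0,r|\omega|_1)\|&\le\gamma r|\omega|_1&&\text{if }\omega\ge0,\\ \|(G\omega)^j\|&\le\gamma/2&&\text{if }\|\omega\|\le2.\end{aligned}\tag{2}$$

Each edge $e=(m,n)$ has local coordinates $\zeta$, defined by

$$x=c_m+u_e+S_e(\mathbf 1+G^{-1}\zeta),\qquad S_e=\operatorname{diag}(I_7,\sigma_e).$$

The regions $\|\zeta^4\|\le1/4$ of distinct edges are disjoint.

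Let $\rho\in(0,1]$ be a parameter. For a main mode $n$, use its newest instruction to set

$$A_n=\operatorname{diag}\big(\Lambda^{-\Delta^1}K^1,\ \Lambda^{-\Delta^2}K^2,\ \Lambda^{-\Delta^3}K^3,\ 0\big),\qquad b_n=(\rho o,0).$$

For $n=\mathsf{wait}(m,j,p_0,j)$, set $A_n=0$ and $b_n=[p_0]_j+G\omega^\circ$, where $\omega^\circ=(\mathbf 1_6,0)$. For all other modes set $A_n=0$ and $b_n=0$. In each case $G^{-1}(A_n\zeta+b_n)$ has zero $q$- and $\ell$-components.

Using cutoff functions, choose a compactly supported, piecewise polynomial $C^2$ map $f_0$ with zero $\ell$-component such that, for each edge $(m,n)$,

$$f_0(x)=c_{\mathrm{reg}(n)}+G^{-1}(A_n\zeta+b_n)\qquad\text{when }\|\zeta\|\le3R,\ \|\zeta^4\|\le1/8 .$$

Its Lipschitz constant has a bound $K_0$ independent of $\rho\le1$. Now fix positive rationals $\theta$ and then $\rho$ with

$$\theta\le\min\Big\{\frac1{24},\frac1{20K_0}\Big\},\qquad 4\rho\le\min\{\theta,\gamma\},\qquad 8\rho\|G^{-1}\|\le1.$$

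Let $\chi:\mathbb R\to[0,1]$ be a piecewise polynomial $C^2$ function that equals $1$ within $3\theta$ of $\{\pm1\}$ and vanishes at distance $4\theta$ or more. Define

$$f(x)=\chi(\ell_1)f_0(x).$$

In particular, $f(x)=0$ when $|\ell_1|\le1/2$. The *windows* and *cores* of an edge $e$ are

$$D_\tau(e)=\{\|\zeta\|\le\tau R,\ \|\zeta^4\|\le\tau\theta\},\qquad O_\tau(e)=\{\|\zeta\|<\rho/\tau\},\qquad\tau\in[1;3].$$

Let $X$ be a rational cube containing all windows and $f(\mathbb R^d)+U+[-2,2]^d$.

From now on $F=f+u+w+\phi$ is an arbitrary perturbation of size $\eta$, as in Definition 2.1. **Constants in $O(\cdot)$ depend only on the protocol and are computable from it.** They do not depend on $\phi$, on a trajectory or on its length. We take $\eta\le1/20$ small enough for the finitely many comparisons below between an $O(\eta)$ term and a positive constant.

Suppose that $x\in D_3(m,n)$. Inspecting the $q$-coordinate shows that a successor of $x$ can lie in a window of $e'$ only if $e'$ leaves $\mathrm{reg}(n)$ and the input is $u_{e'}$. For such an edge and input, write $w=S_{e'}(\mathbf 1-\omega)$ with $\omega\in[0,2]^d$. In the coordinates of $e'$, the successor is

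$$\zeta^+=A_n\zeta+b_n-G\omega+\tilde\phi(\zeta,\omega),\qquad\|\tilde\phi\|_{C^2}=O(\eta).\tag{3}$$

Here $\tilde\phi$ depends on the two edges but not on time. If $f(x)=0$, the same holds for edges leaving $\mathsf{start}$, with $\zeta^+=-G\omega+O(\eta)$.

**Lemma 5.3.** The perturbed system is $\delta$-ISS.

### D. Output Map

We specify which pairs of states the intruder may confuse. For $\tau\in\{1,2\}$, say that a state *has mode $n$* if it lies in $D_\tau(m,n)$ for some $m$. The *lag* of a main mode $n$ behind a main mode $m$ is the difference of their clocks modulo $7$.

Let $\mathcal C_\tau\subset X\times X$ consist of the pairs $(x,x')$ that satisfy one of the following rules, together with the reversed pairs.

- **C1.** $\|x-x'\|\le\tau\rho$.
- **C2.** $\operatorname{dist}(x,U)\le\tau/4$, and $x'$ has mode $\overline{\mathsf{start}}$.
- **C3.** $\operatorname{dist}(x,U)\ge1/(4\tau)$, and $x'$ has mode $\mathsf{cover}$.
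- **C4.** $\operatorname{dist}(x,U)\ge1/(4\tau)$, $x$ is in no core $O_\tau(e)$ of a main edge, and $x'$ has mode $\mathsf{alarm}$.
- **C5.** $x$ has a nonfinal main mode $m$, and one of the following holds.
  - **a)** $x'$ has mode $\bar m$ or a waiting mode.
  - **b)** $x'$ has a main mode $n$ with lag $j\in[1;3]$ behind $m$. The newest instruction of $n$ is the one recorded in $m$ exactly $j$ places before the newest.
  - **c)** $x'\in D_\tau(n,\mathsf{claim})$, where $n$ has lag $j+1$ behind $m$ and $j\in[1;3]$. The newest instruction of $n$ pops a word from stack $j$. For some $i$, the coordinates $\zeta$ of $x'$ satisfy $\Lambda^{-i}\zeta^j\in Q_\tau(a)$, where $a$ is the $i$-th letter from the end of that word.

Every inequality is relaxed by a positive amount when $\tau$ passes from $1$ to $2$. Hence $\mathcal C_2$ contains the closed $\kappa$-neighborhood of $\mathcal C_1$ in $X\times X$, for a computable $\kappa>0$.

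**Lemma 5.4.** One can compute a continuous piecewise polynomial map $h_0$ with $\|h_0(x)-h_0(x')\|\le1$ on $\mathcal C_1$ and $\|h_0(x)-h_0(x')\|=2$ outside $\mathcal C_2$.

For every $h$ within $\eta$ of $h_0$ and every $\varepsilon\in[1.1,1.9]$, it follows that

$$(x,x')\in\mathcal C_1\ \Longrightarrow\ \|h(x)-h(x')\|\le\varepsilon\ \Longrightarrow\ (x,x')\in\mathcal C_2.\tag{4}$$

## VI. Opacity of the Perturbed Systems

### A. Tracks and Their Copies

A *track* is a trajectory $x_0,\dots,x_T$ with $f(x_0)=0$ and $x_k\in O_1(e_k)$ for $k\ge1$, where the edges $e_k=(m_{k-1},m_k)$ form a path of main edges from $m_0=\mathsf{start}$. If $m_T$ is final, the track determines a run.

Let $\zeta_k$ be the coordinates of $x_k$, and let $\Phi_k$ be the map (3) from $e_k$ to $e_{k+1}$. Thus $\zeta_{k+1}=\Phi_k(\zeta_k,\omega_k)$. A *copy* on $[s;t]$ is a solution of $\zeta'_{k+1}=\Phi_k(\zeta'_k,\omega'_k)$ that stays in the windows $D_3(e_k)$. Since the system is time-invariant, a copy can be executed with any delay.

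**Lemma 6.1.** Along a track there are matrices $B_k=I+O(\eta)$ and block upper triangular matrices $J_k=A_{m_k}+O(\eta)$, with $J_k$ determined by the track and its noise up to time $k+1$. For every copy, $v_k=B_k^{-1}(\zeta'_k-\zeta_k)$ satisfies

$$v_{k+1}=J_kv_k-G(\omega'_k-\omega_k)+g_k,\qquad\|g_k\|=O(\eta)\big(\|v_k\|^2+\|\omega'_k-\omega_k\|\big).\tag{5}$$

The remainder $g_k$ is a continuous function of $(v_k,\omega'_k)$.

Equation (5) has no constant error term. This is why differences much smaller than $\eta$ can carry information. The *distortion* of stack $j$ between times $s$ and $t$ is

$$C^j_{s,t}=\Lambda^{H^j_t-H^j_s}\,J^{jj}_{t-1}\cdots J^{jj}_s.$$

One step has distortion $C^j_{k,k+1}=K^j_k+O(\eta)$, which is within $2\gamma$ of $I$.

### B. Invalid Runs Have Alibis

The next lemma carries a mark from its push to its pop, however long the interval between them.

**Lemma 6.2.** Along the track of a run, let level $n$ of stack $j$ be assigned at step $s-1$ and declared at step $t-1$. Assume $\|C^j_{s,t}-I\|\le20\beta$. Let $\|p\|\le4$ and $p_0=\Lambda^{n-H^j_s}p$. Then there is a copy on $[s;t]$ such that:

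1. $\|\zeta'_k\|\le R/2$ and $\|\zeta'^{\,4}_k\|\le3\rho+O(\eta)$ for all $k$;
2. $\|\zeta'_s-[p_0]_j\|\le4\rho$, and all entries of $\zeta'^{\,4}_s$ are at most $-\rho/2$;
3. $\|\zeta'^{\,j}_t-\Lambda^{n-H^j_t}C^j_{s,t}\,p\|\le2\rho$.

Alternating this lemma with Lemma 5.2, from the top of a stack downward, gives the following.

**Proposition 6.3.** Let $x_0,\dots,x_T$ be a track of an invalid run. From any state $x'_0$ of mode $\overline{\mathsf{start}}$ there is a trajectory $x'_0,\dots,x'_T$ that avoids $X_S$, ends in mode $\mathsf{cover}$, and satisfies $(x_k,x'_k)\in\mathcal C_1$ for $k\in[1;T]$.

### C. Valid Runs Reveal the Secret

Call a track *calibrated* if $\omega_k=0$, $x_k\in O_2(e_k)$ and $\|C^j_{s,t}-I\|\le3\gamma$ for all indices. The condition $\omega_k=0$ means that the noise is at a vertex of $W$.

**Lemma 6.4.** Every run has a calibrated track from every $x_0$ with $f(x_0)=0$.

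The corrections in this track depend on $\phi$. The construction need not know them, because the noise selects them at random.

A copy of a calibrated track may use any noise. Up to a small relative error, it can only move its mark downward.

**Lemma 6.5.** Along a calibrated track of a run, suppose that step $s-1$ pushes on stack $j$ and step $t-1$ pops from it. Put $\alpha=\Lambda^{H^j_s-H^j_t}$ and let $\|p_0\|\le4$. For every copy on $[s;t]$ with $\|\zeta'^{\,j}_s-p_0\|\le2\gamma/3$, there is $N\ge0$ such that

$$\|\zeta'^{\,j}_t-\alpha p_0+(0,N)\|\le15\gamma\,(1+\alpha+N).$$

**Proposition 6.6.** Let $x_0,\dots,x_T$ be a calibrated track of a valid run, with $\operatorname{dist}(x_0,U)<1/8$. If a trajectory satisfies $(x_k,x'_k)\in\mathcal C_2$ for all $k\in[0;T]$, then $x'_0\in X_S$ and every successor of $x'_T$ lies in $X_S$.

### D. Proof of Theorem 4.3

Stability is Lemma 5.3.

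*Part 1.* Let $(x_k)$ be an infinite trajectory under $\nu$. Call $k$ a *reset time* if $\operatorname{dist}(x_k,U)\le1/4$. At such a time $f(x_k)=0$. We construct a trajectory that is $\mathcal C_1$-related to $(x_k)$ and has mode $\overline{\mathsf{start}}$ at every reset time, as C2 permits. Before the first reset time it stays in $\mathsf{cover}$. All its steps outside Proposition 6.3 use $\omega=0$, and so land at $\zeta=O(\eta)$.

Take a reset time and rename it $0$. Consider the longest track starting there, of length $T\in\mathbb N\cup\{\infty\}$.

- If $T=\infty$, follow the shadow modes $\bar m_k$ forever, using C5a.
- If $T<\infty$ and $m_T$ is not final, follow the shadow modes up to time $T$. By maximality, $x_{T+1}$ is in no core $O_1(e)$ of a main edge. If $T+1$ is a reset time, go to $\overline{\mathsf{start}}$. Otherwise go to $\mathsf{alarm}$, using C4, and then stay in $\mathsf{cover}$ until the next reset time.
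- If $m_T$ is final, the run is labeled by a factor of $\nu$ and so is invalid. Apply Proposition 6.3, and then stay in $\mathsf{cover}$ until the next reset time.

The resulting trajectory avoids $X_S$, because windows of edges that do not leave $\mathsf{start}$ have $q\ge10|U|$. It is an alibi by (4).

*Part 2.* Let $\Pi\ge2$ be a multiple of the period. Start from any state at a time divisible by the period, and apply zero noise for $\Pi$ steps. After the first step $\|\ell\|\le\eta$, so after the later steps the state is within $\eta$ of $U$. Continue with a calibrated track of the valid run and one further step. By Proposition 6.6 and (4), this finite trajectory reveals the current secret. It does so after any past, since a suffix of an alibi is an alibi of the suffix.

Revelation is an open condition, and the noise has support $W$. The probability of revelation within this block is therefore a positive, lower semicontinuous function of the starting state. By compactness it is at least some $p>0$. The secret survives $n$ disjoint blocks with probability at most $(1-p)^n$, so it is revealed almost surely.

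From $x_0=0$, the calibrated track reveals the initial secret by Proposition 6.6. Openness gives this event positive probability.

Finally, $f$ and $h_0$ are piecewise polynomial with rational data. Search for rational polynomials within $\eta/2$ of them, in $C^2$ and $C^0$ respectively. The ball of radius $\eta/2$ around these polynomials lies in the ball just analyzed. ∎

## VII. Conclusion and Discussions

The obstacle to infinite-horizon verification encountered in [1] cannot be removed in general by sharper error bounds. It is present on open sets of $\delta$-ISS systems with nondegenerate noise. A verification method that succeeds on all robustly opaque systems of a class must therefore rest on additional assumptions about that class.

The scope of the result indicates where such assumptions may be sought.

- Stability holds in expectation. The systems do not contract for every noise value.
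- The proof uses the vertices of the noise support. Apart from Lemma 5.3 it applies to every i.i.d. noise law with support $W$, but it says nothing about Gaussian noise or round supports.
- The perturbations are time-invariant and small in $C^2$.
- For initial-state opacity we prove undecidability only at $\lambda=1$. Whether a gap in probability can be obtained is left open.
- The state dimension is fixed but large. In Theorem 3.1 the number of outputs grows with the machine.

## Appendix

**Proof of Lemma 4.2.** Apply the standard reduction to the modified Post correspondence problem [20, Sec. 8.5] to a fixed universal machine. Only the first pair of words depends on the simulated machine. This gives fixed disjoint alphabets $\mathcal I,\mathcal A$, fixed nonerasing morphisms $g_1,g_2:\mathcal I^*\to\mathcal A^*$, and a computable nonempty word $z_M\in\mathcal A^*$ such that

$$M\text{ halts}\iff z_M\,g_1(v)=g_2(v)\ \text{ for some }v\in\mathcal I^+.$$

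Put $n_0=4\max_i|g_2(i)|+1$ and $L=n_0\max_i|g_1(i)|+1$. Let $*$ be a new letter. The protocol passes through the following phases, making at least one transition in each. In phase 0, $a$ runs through the letters of $z_M$. In the other phases, $i\in\mathcal I$ or $a\in\mathcal I\cup\mathcal A$ is chosen freely at each transition.

| Phase | Stack 1 | Stack 2 | Stack 3 |
|---|---|---|---|
| 0 | ignore | push $a^{[n_0]}$ | ignore |
| 1 | push $i^{[4]}$ | push $g_1(i)^{[n_0]}$ | ignore |
| 2 | push $(g_2(i)^R)^{[4]}$ | push $i^{[n_0]}$ | ignore |
| 3 | pop $aa$ | push $*$ | push $aa$ |
| 4 | pop $aa$ | pop $*$ | push $aa$ |
| 5 | ignore | pop $a^{[n_0]}$ | pop $a^{[4]}$ |

Five transitions that ignore all stacks follow. An ignored stack $1$, $2$ or $3$ receives the increment $-L$, $0$ or $L$, respectively. Then (1), P1 and P2 hold.

To obtain P3, double the alphabet, and flag exactly the first letter pushed on each stack and the last letter popped from it. The finite control guesses which pop is the last. Both $\mathrm{in}_j^R$ and $\mathrm{out}_j$ then have a single flag, at their end. Validity is unchanged.

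Let $v,v'$ be the index words chosen in phases 1 and 2. Let $n,n'$ be the lengths of phases 3 and 4, and let $y$ be the word chosen in phase 5. Omitting flags,

$$\mathrm{in}_1=\big(v\,g_2(v'^R)^R\big)^{[4]},\qquad \mathrm{out}_1=\mathrm{in}_3,\qquad\mathrm{out}_3=y^{[4]},$$

$$\mathrm{in}_2=\big(z_Mg_1(v)\,v'\big)^{[n_0]}*^{n},\qquad\mathrm{out}_2=*^{n'}y^{[n_0]}.$$

Validity of stacks 1 and 3 gives $y^R=g_2(v'^R)v^R$. Validity of stack 2 gives $y^R=z_Mg_1(v)v'$. Since the alphabets are disjoint, $v'=v^R$ and $z_Mg_1(v)=g_2(v)$.

Conversely, a solution $v$ gives a valid run with $v'=v^R$. We can take $n=n'$ because $|\mathrm{in}_1|$ is divisible by $4$. The out-degree is bounded independently of $M$. This proves part 1.

For part 2, use the labels $\mathcal A\cup\{\diamond\}$, with $\diamond$ new. Begin with a transition labeled $\diamond$ that ignores all stacks. In phase 0, a transition labeled $a$ pushes $a^{[n_0]}$, for any $a\in\mathcal A$. The first transition of phase 1 is labeled $\diamond$, and all later transitions are available with every label. Let $\nu_M$ repeat the word $\diamond z_M$. Any run labeled by a factor of $\nu_M$ reads exactly $z_M$ in phase 0. After this reading, every continuation can be labeled so that the run spells a prefix of $\nu_M$. ∎

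**Proof of Lemma 5.3.** Take $V(x,x')=\|x-x'\|+4\|f(x)-f(x')\|$. Let $y,y'$ be the successors of $x,x'$ under the same input and noise. Then

$$\|y-y'\|\le\|f(x)-f(x')\|+O(\eta)\|x-x'\|.$$

Since $f$ has zero $\ell$-component, the $\ell$-components of $y$ and $y'$ differ by $O(\eta)\|x-x'\|$. Therefore

$$\|f(y)-f(y')\|\le\chi(\ell_1(y))\,K_0\|y-y'\|+O(\eta)\|x-x'\|.$$

The factor $\chi(\ell_1(y))$ vanishes unless the corresponding noise coordinate has modulus at least $1-5\theta$. That event has probability $5\theta$. Hence

$$\mathbb EV(y,y')\le(1+20\theta K_0)\|f(x)-f(x')\|+O(\eta)\|x-x'\|\le\tfrac12V(x,x').$$

Distinct inputs are covered by enlarging $c$, because $U$ is finite and $V$ is bounded. ∎

**Proof of Lemma 5.4.** Cover $X$ by finitely many cubes $A\subset X$ of side at most $\kappa/3$. For each cube choose a continuous piecewise polynomial function $\psi_A:X\to[0,1]$ that equals $1$ on $A$ and has support of diameter at most $\kappa$. The components of $h_0$ are the functions $\psi_A-\psi_B$ with $A\times B\not\subset\mathcal C_2$.

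For such $A,B$, every point of $\operatorname{supp}\psi_A\times\operatorname{supp}\psi_B$ is within $\kappa$ of a pair outside $\mathcal C_2$. It is therefore outside $\mathcal C_1$. In particular the two supports are disjoint, since $\mathcal C_1$ contains the diagonal.

If $(x,x')\notin\mathcal C_2$, choose $A\ni x$ and $B\ni x'$. The corresponding component takes the values $1$ and $-1$. Conversely, a component can differ by more than $1$ at two points only if one point lies in each support. Such a pair is not in the symmetric set $\mathcal C_1$. ∎

**Proof of Lemma 6.1.** Write $A=A_{m_k}$, with diagonal blocks $A^i$. Then $D_\zeta\Phi_k(\zeta_k,\omega_k)=A+O(\eta)$. Starting with $B_1=I$, take successive block LU factorizations

$$D_\zeta\Phi_k(\zeta_k,\omega_k)\,B_k=B_{k+1}J_k,$$

where $B_{k+1}$ is block lower triangular with identity diagonal blocks.

Let $\lambda_k$ be the largest norm of an off-diagonal block of $B_k$, and suppose $\lambda_k\le1$. The matrix $AB_k$ has the factorization $B'A$, where $B'^{\,il}=A^iB_k^{il}(A^l)^{-1}$ for $i>l$. By (1) and $A^4=0$, these blocks have norm at most $\lambda_k/2$.

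The first three pivots are invertible, and $AB_k$ ranges over a compact set. So the factorization exists and is Lipschitz in a uniform neighborhood. This gives $J_k=A+O(\eta)$ and $\lambda_{k+1}\le\lambda_k/2+O(\eta)$. By induction, $\lambda_k=O(\eta)$ for all $k$.

Now subtract the two instances of (3), apply Taylor's formula to $\tilde\phi$, and multiply by $B_{k+1}^{-1}$. This yields (5). ∎

**Estimates used for Lemmas 6.2 and 6.5.** Fix $j$ and omit it from $H$ and $C$. Put

$$\alpha_k=\Lambda^{H_k-H_t},\qquad\tilde v_k=\alpha_kv_k,\qquad\psi_k=\alpha_{k+1}\big(g_k-G(\omega'_k-\omega_k)\big).$$

Then (5) becomes

$$\tilde v_{k+1}=\Lambda^{\Delta^j_k}J_k\tilde v_k+\psi_k.\tag{6}$$

Use the superscripts $<$ and $>$ for the blocks of index below and above $j$. By (1), the $>$ part of $\Lambda^{\Delta^j_k}J_k$ has norm at most $1/4$, and so does the inverse of its $<$ part. The matrix is block upper triangular, with off-diagonal blocks $O(\eta)$. For any forcing $\psi$, every solution of (6) therefore satisfies

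$$\|\tilde v^>_{k+1}\|\le\tfrac14\|\tilde v^>_k\|+\|\psi_k\|,\tag{7}$$

$$\tilde v^j_k=C_{s,k}\tilde v^j_s+\sum_{l=s}^{k-1}C_{l+1,k}\big(\psi^j_l+O(\eta)\|\tilde v^>_l\|\big),\tag{8}$$

$$\|\tilde v^<_k\|\le\tfrac14\|\tilde v^<_{k+1}\|+\|\psi_k\|+O(\eta)\big(\|\tilde v^j_k\|+\|\tilde v^>_k\|\big).\tag{9}$$

**Proof of Lemma 6.2.** Put $\mu_k=\min\{k-s,t-k\}$. We have $1\le n-H_t\le L$ and $0\le H_s-n<L$. By P1, the height on $[s;t]$ first increases and then decreases, by at least one per step. Hence $\alpha_k\ge\Lambda^{\mu_k}$.

A one-step distortion and its inverse have norm at most $1.1$. Using $C_{s,k}=C_{k,t}^{-1}C_{s,t}$ when $k$ is nearer to $t$, we get

$$\|C_{s,k}^{\pm1}\|\le2\cdot1.1^{\mu_k}.\tag{10}$$

We seek a copy with $\omega'_k=\omega_k$ and boundary conditions

$$v^<_t=0,\qquad v^j_s=p_0,\qquad v^i_s=0\ \ (j<i\le3),\qquad v^4_s=-2\rho\mathbf 1.$$

Let $\mathcal V$ be the set of sequences $(\tilde v_k)_{k=s}^t$ that satisfy these conditions and

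$$\|\tilde v^j_k\|\le10\Lambda^L\,1.1^{\mu_k},\qquad\|\tilde v^<_k\|\le\rho\,1.1^{\mu_k},\qquad\|\tilde v^>_k\|\le\rho\,1.1^{\mu_k}\ \ (k>s).$$

It is nonempty, compact and convex. For each of its elements, the points $\zeta'_k=\zeta_k+B_kv_k$ satisfy assertion 1 of the lemma. So they lie in the windows, the remainders $g_k$ are defined, and

$$\|\psi_k\|=O(\eta)\,\|\tilde v_k\|^2/\alpha_k=O(\eta)\,2^{-\mu_k}.$$

With this forcing, solve the linear equation (6) under the same boundary conditions. The blocks of index at least $j$ are solved forward and the others backward. Call the solution $\hat v$.

Since $A_{m_s}$ annihilates block 4, we have $\hat v^>_{s+1}=O(\eta)$. As $|\mu_k-\mu_l|\le|k-l|$, inequality (7) gives $\|\hat v^>_k\|=O(\eta)2^{-\mu_k}$ for $k>s$.

In (8), write $C_{l+1,k}=C_{s,k}C_{s,l+1}^{-1}$. The sum of $1.1^{\mu_l}2^{-\mu_l}$ over $l$ is bounded by an absolute constant, so (10) gives

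$$\hat v^j_k=C_{s,k}\big(\Lambda^{n-H_t}p+O(\eta)\big).\tag{11}$$

Finally, (9) gives $\|\hat v^<_k\|=O(\eta)1.1^{\mu_k}$.

Thus $\tilde v\mapsto\hat v$ maps $\mathcal V$ continuously into itself. By Brouwer's theorem it has a fixed point, which defines a copy. Assertion 2 follows from the boundary conditions, $v^<_s=O(\eta)$ and $\|\zeta_s\|<\rho$. Assertion 3 follows from (11) at $k=t$. ∎

**Proof of Proposition 6.3.** Consider a level $n$ of stack $j$ that is assigned $a'$ at step $s-1$ and declared $a$ at step $t-1$. Suppose $\|C^j_{s,t}-I\|\le20\beta$. For each $p\in P(a')$, take $p_0$ and the copy from Lemma 6.2, and form the following candidate trajectory.

1. Follow the shadow modes up to time $s-1$. Pass through the modes $\mathsf{wait}(m_{s-1},j,p_0,\cdot)$ at times $s,\dots,s+j-1$. Use $\omega=0$ in these steps.
2. At time $s+j$, enter the window of $e_s$ exactly at $\zeta'_s$. Follow the copy with delay $j$ up to time $t-1+j$.
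3. At time $t+j$, enter the window of $(m_{t-1},\mathsf{claim})$ using $\omega'_{t-1}$. Then stay in $\mathsf{cover}$.

By (3), the entry in step 2 requires a solution $\omega\in[0,2]^d$ of

$$\omega=\omega^*+G^{-1}\tilde\phi(\zeta,\omega),\qquad\omega^*=\omega^\circ-G^{-1}\big(\zeta'_s-[p_0]_j\big).$$

The first six entries of $\omega^*$ lie in $[1/2,3/2]$, and the others lie in $[\rho/2,4\rho]$. Brouwer's theorem on the cube of radius $\rho/2$ around $\omega^*$ provides the solution.

The candidate avoids $X_S$, since $s\ge2$ and so it uses no edge leaving $\mathsf{start}$. By P2, $t+j\le T-1$. Rules C5a, C5b and C3 relate it to the track at all times in $[1;T]$ except possibly $t+j$.

At time $t+j$ its coordinates are $\zeta''=\zeta'_t+O(\eta)$, which lie in the window $D_1$. Put $i=n-H^j_t$ and $y_p=\Lambda^{-i}\zeta''^{\,j}$. Then $\|y_p-C^j_{s,t}p\|\le\beta$. If $y_p\in Q_1(a)$, rule C5c applies and the proposition is proved.

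Suppose that no candidate succeeds. The levels of stack $j$ that are both assigned and declared form an interval ending at the top level. At the top level $t=s+1$, so $\|C^j_{s,t}-I\|\le2\gamma$.

Whenever $\|C^j_{s,t}-I\|\le20\beta$, Lemma 5.2 gives $a'=a$ and improves the bound to $8\beta$. Passing to the next lower level decreases $s$ by at most one and increases $t$ by at most one. The new bound is at most $(1+2\gamma)^2(1+8\beta)-1\le20\beta$. By induction, all assigned and declared letters agree on every stack. This contradicts invalidity. ∎

**Proof of Lemma 6.4.** Follow the transitions of the run, always using $\omega=0$. It remains to choose the corrections. Put $\hat\zeta_1=0$ and $\hat C^j_1=I$, and let

$$\hat\zeta_{k+1}=A_{m_k}\zeta_k+b_{m_k},\qquad\hat C^j_{k+1}=K^j_kC^j_{1,k}.$$

The predictions $\hat\zeta_k$ and $\hat C^j_k$ are known before $m_k$ is chosen. For every choice, they differ from $\zeta_k$ and $C^j_{1,k}$ by $O(\eta)$.

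Assume $\|\hat\zeta_k\|\le\rho/4$ and $\|\hat C^j_k-I\|\le\gamma/2$. Choose $K^j_k\in\mathcal K$ within $\gamma/8$ of $(\hat C^j_k)^{-1}$. Then choose $o\in\mathcal N$ with $\|A_{m_k}\hat\zeta_k+b_{m_k}\|\le\rho/8$. This gives

$$\|\hat\zeta_{k+1}\|\le\rho/8+O(\eta),\qquad\|\hat C^j_{k+1}-I\|\le\gamma/4+O(\eta),$$

so the assumption persists. Consequently $\|\zeta_k\|<\rho/2$ and $\|C^j_{1,k}-I\|\le\gamma$ for all $k$. Finally, $C^j_{s,t}=C^j_{1,t}(C^j_{1,s})^{-1}$ is within $2\gamma/(1-\gamma)\le3\gamma$ of $I$. ∎

**Proof of Lemma 6.5.** Here $\alpha=\alpha_s$ and $\|v_k\|\le4R$. Put

$$N=r\sum_{k=s}^{t-1}\alpha_{k+1}|\omega'_k|_1,\qquad\Xi=\max_{k\in[s;t]}\|\tilde v_k\|.$$

By P1, each power of $\Lambda$ occurs at most twice among the $\alpha_k$. Splitting the next sum according to whether $\alpha_k\le\Xi$ gives two geometric series:

$$\sum_k\alpha_k\|v_k\|^2\le\sum_k\min\{16R^2\alpha_k,\ \Xi^2/\alpha_k\}=O(\Xi).$$

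It follows that

$$\sum_k\alpha_{k+1}\|g_k\|=O(\eta)(\Xi+N),\qquad\Psi:=\sum_k\|\psi_k\|=O(N)+O(\eta)\,\Xi.$$

Summing (7) gives $\sum_k\|\tilde v^>_k\|=O(\alpha+\Psi)$. All distortions are within $3\gamma$ of $I$, so (8) gives $\max_k\|\tilde v^j_k\|=O(\alpha+\Psi)$. Since $\|\tilde v_t\|\le4R$, inequality (9) gives $\max_k\|\tilde v^<_k\|=O(1+\alpha+\Psi)$. Hence $\Xi=O(1+\alpha+N)+O(\eta)\Xi$, and therefore $\Xi=O(1+\alpha+N)$.

Equation (8) at $k=t$ now reads

$$v^j_t=\alpha C_{s,t}v^j_s-\sum_{k=s}^{t-1}\alpha_{k+1}C_{k+1,t}(G\omega'_k)^j+O(\eta)(1+\alpha+N).$$

We have $\|v^j_s-p_0\|\le\gamma$, so the first term is within $14\gamma\alpha$ of $\alpha p_0$. Since $\omega'_k\ge0$, estimate (2) shows that the sum is within $5\gamma N$ of $(0,N)$. Finally, $\|\zeta'^{\,j}_t-v^j_t\|\le\rho/2+O(\eta)$. Adding these errors proves the lemma. ∎

**Proof of Proposition 6.6.** At time $0$ only C1 and C2 can apply. Under C1, $x'_0\in X_S$ and $f(x'_0)=0$. Under C2, $x'_0$ has mode $\overline{\mathsf{start}}$.

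At each time $k\ge1$, every applicable rule places $x'_k$ in some window $D_2(e')$. For C1 this is the window of $e_k$. The edge $e'$ must leave the mode written into the register at time $k-1$. Rules C2 and C4 do not apply, because $x_k\in O_2(e_k)$.

We claim that, until it first enters $\mathsf{claim}$, the second trajectory is in one of the following situations.

1. It started under C1 and is in the window of $e_k$.
2. It started under C2 and has mode $\bar m_k$, or a waiting mode entered from such a shadow mode.
3. It has left a mode $\mathsf{wait}(m_{s-1},j,p_0,j)$ and is in the window of $e_{k-j}$.

This follows by induction from the edges of the mode graph. Along main edges, the lag behind the track is constant. It equals $0$ in situation 1 and $j$ after a waiting path. The reversed form of C5b would need a lag of $4$, $5$ or $6$, so it never applies. Lag $0$ forces C1. Lag $j$ forces C5b, and hence the instruction that the track used $j$ steps earlier. The mode $\mathsf{cover}$ can first be entered only from $\mathsf{claim}$ or $\mathsf{alarm}$.

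Next we show that $\mathsf{claim}$ is never entered. Rule C5c excludes entry from situation 1, because of the lag. It excludes entry directly after waiting, because step $s-1$ does not pop from stack $j$. So suppose that the window of $(m_{t-1},\mathsf{claim})$ is entered from situation 3 at time $t+j$, with coordinates $\zeta''$ and noise parameter $\omega'_{t-1}$. By C5c, step $t-1$ pops from stack $j$, and for some $i\ge1$,

$$y:=\Lambda^{-i}\zeta''^{\,j}\in Q_2(a),$$

where $a$ is the letter declared for level $H^j_t+i$.

The coordinates at times $s+j,\dots,t-1+j$, followed by $\zeta'_t=\Phi_{t-1}(\zeta'_{t-1},\omega'_{t-1})=\zeta''+O(\eta)$, form a copy on $[s;t]$. By (2) and (3), $\|\zeta'^{\,j}_s-p_0\|\le\gamma/2+O(\eta)\le2\gamma/3$.

Write $p_0=\Lambda^{n-H^j_s}p$, where step $s-1$ assigns $a'$ to level $n$ and $p\in P(a')$. Put $\vartheta=\Lambda^{n-H^j_t-i}$. Since $H^j_s-n<L$, Lemma 6.5 gives $N'\ge0$ with

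$$y=\vartheta p-(0,N')+E,\qquad\|E\|\le20\gamma\Lambda^L(1+\vartheta+N')=\frac\beta{150}(1+\vartheta+N').$$

From $\|y\|\le6$ we obtain $N'\le6+\vartheta+\|E\|$, and hence $\|E\|\le\beta(1+\vartheta)/10$. As $\vartheta$ is a power of $100$ and $1\le|p_1|\le4$, there are three cases.

- If $\vartheta\le1/100$, then $|y_1|<1/4$.
- If $\vartheta\ge100$, then $|y_1|>6$.
- If $\vartheta=1$, then $n=H^j_t+i$. Validity gives $a'=a$, so $y$ is within $\beta/5$ of $P(a)^\downarrow$.

Each case contradicts $y\in Q_2(a)$.

At time $T$ the mode $m_T$ is final, so C5 is unavailable and only situation 1 remains. Thus $x'_0\in X_S$, and $x'_T$ has the final mode $m_T$. This mode writes $\mathsf{start}$, so every successor has $q\le10(|U|-1)+2$ and lies in $X_S$. ∎
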